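\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Em}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\op}{\operatorname{op}}
\newcommand{\defproblem}[3]{\par\medskip\noindent\fbox{\begin{minipage}{0.95\textwidth}
\textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Task:} #3\end{minipage}}\par\medskip}

\title{Inconsistent Planning: With a little slack in the budget,\\ long odds take near-linear time}
\author{Claude}
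\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A present-biased agent who settles ties by tossing coins follows a random path in an acyclic task graph with $n$ vertices, $m$ arcs and nonnegative costs. Dementiev, Fomin and Ignatiev showed that it is \#P-hard to compute the probability that this path stays within a budget $W$. The known ways to estimate this probability with small relative error take time at least of order $mn$ in the worst case, even if the budget may be relaxed to $(1+\eps)W$.

We remove the factor $n$. After reading the input, our deterministic algorithm takes time $\Ot(m/\eps^2)$. Its answer lies between the probabilities for $W$ and $(1+\eps)W$, up to an inverse-polynomial \emph{relative} error, even when they are exponentially small. For any fixed number $d$ of relaxed budgets the time is $\Ot(m/\eps^{2d})$. The same bounds hold for counting paths, and when some ties are settled adaptively by a designer or an adversary. For a single exact budget and costs with few bits, the method saves a factor of about $\sqrt n$ in the number of arithmetic operations. We also answer the two questions of Dementiev et al., on the least motivating reward and on lowering the expected cost by $k$ deletions.
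\end{abstract}

\section{Introduction}

People who give extra weight to today's effort make plans that they later revise. Akerlof~\cite{Akerlof} explained procrastination by this \emph{present bias}, and Kleinberg and Oren~\cite{KO} turned the explanation into a walk in a graph of tasks. Dementiev, Fomin and Ignatiev~\cite{DFI} observed that the cost of the walk can depend drastically on how the agent chooses between equally attractive actions. They let him choose at random, and asked how hard it is to find the distribution of his cost.

The exact distribution is \#P-hard to compute, while its mean and variance are easy~\cite{DFI}. Someone who sets a reward, however, needs to know the tails. Two moments say little about the tails, and simulation does not see rare events. In this paper we show that both tails can be estimated with small relative error almost as fast as the mean, provided that the budget may be moved by a small fraction of its value.

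\medskip\noindent\textbf{Example.}
Alice has $\ell$ chores to do, one after another. She can do a chore at once, at cost $2$. She can also write herself a reminder at cost $1$, and then do the chore at cost $2$. She perceives future costs at half their size, so the two options look the same to her and she tosses a fair coin. The optimal total cost is $2\ell$. The probability that she pays at most $2.2\ell$ is $2^{-\Theta(\ell)}$, and so is the probability that she pays at most $2.3\ell$. Here these numbers are binomial tails. When the chores differ and each choice affects the options that come next, there is no such formula.

\medskip\noindent\textbf{The Model.}
We follow~\cite{KO,DFI}. A planning model $M=(G,w,s,t,p,\beta)$ has a directed acyclic graph $G$ with $n$ vertices and $m$ arcs, nonnegative integer arc costs $w$, a start $s$, a target $t$ and a bias $\beta\in(0,1]$. Vertices from which $t$ is unreachable are discarded. At a vertex $v\neq t$ the agent's \emph{perceived cost} is
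\[
\zeta(v)=\min_{vu\in E(G)}\bigl(w(vu)+\beta\cdot\dist(u,t)\bigr).
\]
He takes the arc $vu$ with probability $p(v,u)$, which may be positive only if $vu$ attains the minimum. Let $C_\beta$ be the true cost of his path. When $\dist(s,t)>0$, the \emph{cost of irrationality} is the random variable $X_\beta=C_\beta/\dist(s,t)$.

Earlier work also considers ties that are broken arbitrarily~\cite{AK}, and a task designer may be able to break some ties herself. The next definition covers all three possibilities.

\begin{definition}
A \emph{tie game} is a directed acyclic graph with a start $s$ and a unique sink $t$. Every vertex $v\ne t$ is a \emph{coin}, \emph{designer} or \emph{adversary} vertex. At a coin vertex the next arc is drawn with given positive probabilities $p(v,u)$. At the other vertices it is chosen by the owner, who knows the path so far. The designer maximizes the probability of a given event and the adversary minimizes it. The resulting probability is the \emph{value} of the event.
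\end{definition}

The arcs of positive probability in a planning model form a tie game with coin vertices only. Our algorithms make no other use of the present bias, so they apply to all acyclic Markov chains, Markov decision processes and turn-based stochastic games with nonnegative costs.

All input numbers are ratios of integers with at most $B$ bits, and $B$ is large enough that every path costs less than $2^B$. The notation $\Ot$ hides factors polylogarithmic in $m$, $B$, $1/\eps$ and $1/\delta$. Very small and very large outputs are represented by their logarithms.

\medskip\noindent\textbf{Our contribution.}
We study the following relaxation of the problem \textsc{Estimating the Cost of Irrationality} (ECI) of~\cite{DFI}. We state it for $C_\beta$; thresholds for $X_\beta$ differ only by the factor $\dist(s,t)$.

\defproblem{ECI with Slack}{A planning model $M$, a budget $W>0$, and $\eps,\delta\in(0,1]$.}{Find $Z$ with $e^{-\delta}\Pr(C_\beta\le W)\le Z\le e^{\delta}\Pr(C_\beta\le(1+\eps)W)$.}

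The standard solution rounds every cost to a multiple of $\eps W/n$ and takes $\Oh(mn/\eps)$ operations. With $d$ kinds of cost it takes $\Oh(m(n/\eps)^d)$. The factors $n$ arise because a path collects up to $n$ rounding errors.

Our main result, Theorem~\ref{thm:main}, removes them. \textsc{ECI with Slack} has a deterministic algorithm with running time
\[
\Ot(mB+m/\eps^{2}),
\]
where $mB$ pays for reading the input. The bound holds however small the probability is. For any fixed number $d$ of nonnegative costs, the time is $\Ot(mB+m/\eps^{2d})$. The theorem holds for all tie games. It also allows arbitrary conditions on the accumulated costs at every vertex, each relaxed by the same tolerance.

The algorithm is short. It stores the \emph{logarithms} of the probabilities on a grid with $\Ot(\eps^{-2})$ points per cost, and interpolates linearly between the grid points.

\medskip\noindent\textbf{Example cont.}
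Alice shows why logarithms matter. Divide $[0,3\ell]$ into $K\le\ell/2$ equal steps, and interpolate the probabilities themselves. This amounts to replacing her cost by a counter which, on an arc of cost $w$, advances by one step with probability $wK/(3\ell)$. With probability at least $e^{-2K}$ the counter never moves. So the estimate is at least $e^{-2K}$, which is useless unless $K=\Omega(\ell)$. When we interpolate logarithms, a failure of the counter only changes the \emph{exponent}, by the probability of failure times the range of the logarithms. This range is polynomial in $\ell$, so $K=\Oh(\log\ell)$ is enough for constant $\eps$ and $\delta$.

\medskip
We obtain the following further results.
\begin{itemize}
\item \emph{Rewards.} The first question of~\cite{DFI} asks for the least reward that brings the agent to $t$ with a given probability. If spent costs are not deducted from the reward, this is easy. If they are, it is \#P-hard. We then find, in time $\Ot(mB+m/\eps^2)$, a reward at most $1+\eps$ times the least one, losing a factor of at most $e^{\delta}$ in the probabilities of success and of failure (Corollary~\ref{cor:reward}).
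\item \emph{Counting.} With the same slack and the same time bounds we count the paths of an acyclic graph that respect $d$ budgets. We also estimate the length of the $i$-th shortest path, even for exponentially large $i$, allowing a factor $e^{\delta}$ in the rank (Corollary~\ref{cor:count}).
\item \emph{Exact budgets.} For one budget and no slack, we approximate the value of a tie game with relative error $\Oh(\eps)$ and additive error $\Oh(\tau)$. For $B\le n$ this takes $\Oh(m\sqrt{nB}\,\eps^{-1}\log(1/\tau))$ arithmetic operations, up to a logarithmic factor (Theorem~\ref{thm:exact}). The usual rounding of probabilities has $n$ in place of $\sqrt{nB}$.
\item \emph{Deletions.} The second question of~\cite{DFI} asks whether lowering $\Em(X_\beta)$ by deleting $k$ arcs or vertices is fixed-parameter tractable. We show that it is W[1]-hard, already for fair coins and constant costs (Theorem~\ref{thm:w1}).
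\end{itemize}

\medskip\noindent\textbf{Related Work.}
Mihal\'ak, \v{S}r\'amek and Widmayer~\cite{MSW} gave a fully polynomial approximation scheme for counting the paths within an exact budget, building on the schemes for counting knapsack solutions~\cite{GKMSVV}. Rizzi and Tomescu~\cite{RT} improved its running time to $\Ot(mn^2/\eps)$. Halman et al.~\cite{Halman} developed the same kind of rounding for stochastic dynamic programs. Much faster schemes are now known for knapsack itself~\cite{FJ,CMMZ,JPS}, which is the case of a chain of independent binary choices.

With two exact budgets, no finite approximation ratio for counting paths is achievable in polynomial time unless $\mathsf P=\mathsf{NP}$~\cite{MSW}. So some slack is necessary in Theorem~\ref{thm:main}. Haase and Kiefer~\cite{HK} showed that exact budget problems are PP-complete for acyclic Markov chains and PSPACE-complete for acyclic decision processes. Belova et al.~\cite{BDFGI,BDIS} studied the parameterized complexity of editing a task graph so that the agent performs prescribed tasks.

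The work closest in technique is Ashvinkumar's~\cite{Ash}. He finds a restricted shortest path in a directed graph in deterministic near-linear time, with both criteria relaxed by $1+\eps$, by replacing the arc weights with Poisson variables. We owe to that paper the idea of running a deterministic dynamic program over a noisy counter whose variance is proportional to the cost. Randomized counters go back to Morris~\cite{Morris}, and Lampis~\cite{Lampis} used them to shrink dynamic programming tables. Our comparison argument is a discrete form of the doubling of variables used by Crandall and Lions~\cite{CL}, and taking logarithms of small probabilities is classical in stochastic control~\cite{Fleming}. What we add is that averaging over the noise on the logarithmic scale gives relative error, at a price that is only doubly logarithmic in the inverse probability. To our knowledge, no near-linear algorithm for \textsc{ECI with Slack} was known, even with randomization.

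\section{Estimating the cost of irrationality with slack}\label{sec:main}

Consider a tie game in which each arc has a cost vector $c(vu)\in\mathbb Q_{\ge0}^d$. The units are chosen so that we need not distinguish between totals above $1$. For $x\in\mathbb R^d_{\ge0}$, let $\bar x$ be the vector with coordinates $\min(x_i,1)$.

Let $A=(A_v)_{v}$ be a family of subsets of $[0,1]^d$. A play \emph{meets} $A$ if, at every vertex $v$ that it visits, the cost $x$ accumulated so far satisfies $\bar x\in A_v$. Write $\op_v$ for the $p$-weighted average, the maximum or the minimum over the arcs leaving $v$, according to the type of $v$. The value of meeting $A$ is $\val(A)=V_s(0)$, where
\begin{equation}\label{eq:V}
V_v(x)=\begin{cases}
0&\text{if }\bar x\notin A_v,\\
1&\text{if }\bar x\in A_v\text{ and }v=t,\\
\op_v\bigl(V_u(x+c(vu))\bigr)_{vu}&\text{otherwise.}
\end{cases}
\end{equation}
Given a tolerance $\eps$, we shrink and enlarge the sets:
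\begin{align*}
A_v^-&=\{x\in[0,1]^d:\text{ every }y\in[0,1]^d\text{ with }\|x-y\|_\infty\le\eps\text{ is in }A_v\},\\
A_v^+&=\{x\in[0,1]^d:\text{ some }y\in[0,1]^d\text{ with }\|x-y\|_\infty\le\eps\text{ is in }A_v\}.
\end{align*}

\begin{theorem}\label{thm:main}
Fix $d\ge1$. There is a deterministic algorithm that, given a tie game with nonnegative $d$-dimensional costs, a family $A$, and $\eps,\delta\in(0,1]$, computes $Z$ such that
\[
e^{-\delta}\val(A^-)\le Z\le e^{\delta}\val(A^+).
\]
It runs in time $\Ot(mB+m/\eps^{2d})$, and accesses $A$ through $\Ot(n/\eps^{2d})$ membership tests.
\end{theorem}

We first describe the algorithm. Every coin probability is at least $2^{-B}$. Hence, by induction in~\eqref{eq:V}, the value of any family is either $0$ or at least $e^{-J}$, where $J=nB$. Put
\[
\eta=\frac\delta8,\qquad \Lambda=J+\Bigl\lceil\ln\frac1\eta\Bigr\rceil,\qquad \tau=e^{-\Lambda},\qquad
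K=\Bigl\lceil\frac{8}{\eps^{2}}\ln\frac{2d\Lambda}{\eta}\Bigr\rceil .
\]
Let $\Gamma=\{0,\frac1K,\frac2K,\dots\}^d$. For $z\in\mathbb R^d_{\ge0}$, let $\rd(z)\in\Gamma$ be the random point obtained by rounding each coordinate, independently, to one of the two nearest multiples of $1/K$, so that $\Em\,\rd(z)=z$. For a function $T$ on $\Gamma$, the number $\Em\,T(\rd(z))$ is the multilinear interpolation of $T$ at $z$. It is a weighted sum of at most $2^d$ values, and computing it requires no randomness.

On the logarithmic scale the operator $\op_v$ becomes
\[
f_v\bigl((a_{vu})_{vu}\bigr)=\ln\sum_{vu}p(v,u)e^{a_{vu}},\qquad \max_{vu}a_{vu},\qquad\text{or}\qquad\min_{vu}a_{vu}.
\]
In all three cases $f_v$ is monotone and $f_v(0,\dots,0)=0$. Moreover, adding a constant to all the arguments adds the same constant to the result. These are the only properties of $f_v$ that the error analysis uses. For $y\in\Gamma$ define
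\begin{equation}\label{eq:T}
T_v(y)=\begin{cases}
-\Lambda&\text{if }\bar y\notin A_v,\\
0&\text{if }\bar y\in A_v\text{ and }v=t,\\
f_v\Bigl(\Em\,T_u\bigl(\rd(y+c(vu))\bigr)\Bigr)_{vu}&\text{otherwise.}
\end{cases}
\end{equation}
By induction, $T_v(y)\in[-\Lambda,0]$. A coordinate that is at least $1$ remains so after adding a cost and rounding, so induction also gives $T_v(y)=T_v(\bar y)$. Thus $(K+1)^d$ entries per vertex suffice. See Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Dynamic programming with interpolated logarithms}\label{alg:main}
\textbf{Input}: a tie game with costs $c$, a family $A$, and $\eps,\delta$\\
\textbf{Output}: $Z$
\begin{algorithmic}[1]
\FOR{each vertex $v$, in reverse topological order}
\FOR{each $y\in\Gamma\cap[0,1]^d$}
\STATE compute $T_v(y)$ by~\eqref{eq:T}
\ENDFOR
\ENDFOR
\STATE \textbf{return} $0$ if $T_s(0)<-J-1$, and $\exp(T_s(0))$ otherwise
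\end{algorithmic}
\end{algorithm}

A single interpolation can have an error close to $\Lambda$, so we cannot simply add up the errors. Instead we compare the table at \emph{every} grid point $y$ with the true value at \emph{every} cost $x$, and allow an error that grows exponentially with their distance. With $\theta=\eps/4$, the allowed error is
\[
\Phi(x,y)=\Lambda e^{-K\eps^2/8}\sum_{i=1}^d e^{-\theta^2Kx_i}\Bigl(e^{\theta K(y_i-x_i)}+e^{\theta K(x_i-y_i)}\Bigr).
\]

\begin{lemma}\label{lem:phi}
For all $x,c\in\mathbb R_{\ge0}^d$ and $y\in\Gamma$:
\begin{itemize}
\item[(a)] $\Phi(0,0)\le\eta$;
\item[(b)] $\Em\,\Phi(x+c,\rd(y+c))\le\Phi(x,y)$;
\item[(c)] if $\|\bar x-\bar y\|_\infty>\eps$, then $\Phi(x,y)\ge\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\Phi(0,0)=2d\Lambda e^{-K\eps^2/8}\le\eta$ by the choice of $K$.

(b) Fix a coordinate $i$, and let $\xi=K(\rd(y+c)_i-y_i-c_i)$. Let $\alpha$ be the fractional part of $Kc_i$. Since $Ky_i$ is an integer, $\xi$ equals $1-\alpha$ with probability $\alpha$, and $-\alpha$ otherwise. Therefore
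\[
|\xi|\le1,\qquad \Em\,\xi=0,\qquad \Em\,\xi^2=\alpha(1-\alpha)\le Kc_i .
\]
The last inequality uses $c_i\ge0$. As $e^z\le1+z+z^2$ for $|z|\le1$, we get $\Em\,e^{\pm\theta\xi}\le e^{\theta^2Kc_i}$. Passing from $(x,y)$ to $(x+c,\rd(y+c))$ multiplies the two terms of coordinate $i$ by $e^{-\theta^2Kc_i}e^{\theta\xi}$ and $e^{-\theta^2Kc_i}e^{-\theta\xi}$. Both factors have expectation at most $1$.

(c) Take $i$ with $|\bar x_i-\bar y_i|>\eps$, and let $D=|x_i-y_i|$. Then $D>\eps$ and $\min(x_i,y_i)<1$, so $x_i\le1+D$. The exponent of the larger of the two terms of coordinate $i$ is therefore at least
\[
K\bigl(\theta D-\theta^2(1+D)\bigr)\ge K\bigl(\theta(1-\theta)\eps-\theta^2\bigr)\ge K\Bigl(\frac{3\eps^2}{16}-\frac{\eps^2}{16}\Bigr)=\frac{K\eps^2}{8}.\qedhere
\]
\end{proof}

Let $V^+$ and $V^-$ be the functions~\eqref{eq:V} for the families $A^+$ and $A^-$, and set
\[
L_v^\pm(x)=\ln\bigl(\tau+(1-\tau)V_v^\pm(x)\bigr)\in[-\Lambda,0].
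\]
The increasing affine map $z\mapsto\tau+(1-\tau)z$ commutes with $\op_v$. So $L^\pm_v(x)=-\Lambda$ when $\bar x\notin A^\pm_v$. When $\bar x\in A^\pm_v$, we have $L_v^\pm(x)=0$ for $v=t$, and $L^\pm_v(x)=f_v\bigl(L^\pm_u(x+c(vu))\bigr)_{vu}$ for $v\ne t$.

\begin{lemma}\label{lem:compare}
For every vertex $v$, every $x\in\mathbb R_{\ge0}^d$ and every $y\in\Gamma$,
\[
L_v^-(x)-\Phi(x,y)\le T_v(y)\le L_v^+(x)+\Phi(x,y).
\]
\end{lemma}

\begin{proof}
We use induction in reverse topological order. If $\|\bar x-\bar y\|_\infty>\eps$, both inequalities follow from Lemma~\ref{lem:phi}(c), because $T_v$ and $L^\pm_v$ take values in $[-\Lambda,0]$. So assume $\|\bar x-\bar y\|_\infty\le\eps$. Then
\[
\bar x\in A_v^-\ \Longrightarrow\ \bar y\in A_v\ \Longrightarrow\ \bar x\in A_v^+ .
\]

Consider the upper bound. If $\bar y\notin A_v$, then $T_v(y)=-\Lambda$ and there is nothing to prove. Otherwise $\bar x\in A_v^+$. For $v=t$ we then have $T_v(y)=L^+_v(x)=0$. For $v\ne t$, take an arc $vu$ with cost $c$. By the induction hypothesis and Lemma~\ref{lem:phi}(b),
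\[
\Em\,T_u(\rd(y+c))\le L_u^+(x+c)+\Em\,\Phi(x+c,\rd(y+c))\le L_u^+(x+c)+\Phi(x,y).
\]
The added term $\Phi(x,y)$ is the same for all arcs leaving $v$. Applying $f_v$ gives $T_v(y)\le L^+_v(x)+\Phi(x,y)$.

Now consider the lower bound. If $\bar x\notin A_v^-$, then $L_v^-(x)=-\Lambda$ and there is nothing to prove. Otherwise $\bar y\in A_v$. For $v=t$ both values are $0$. For $v\neq t$, every arc $vu$ with cost $c$ satisfies
\[
\Em\,T_u(\rd(y+c))\ge L_u^-(x+c)-\Em\,\Phi(x+c,\rd(y+c))\ge L_u^-(x+c)-\Phi(x,y),
\]
and we apply $f_v$ again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We start with the precision of the arithmetic. Costs above $1$ can be replaced by $1$. In the maximum norm, the right-hand side of~\eqref{eq:T} is $1$-Lipschitz in the entries of the tables $T_u$, $1$-Lipschitz in the numbers $\ln p(v,u)$, and $dK\Lambda$-Lipschitz in the costs. We evaluate $\ln\sum_j e^{a_j}$ by first subtracting $\max_j a_j$, so that the remaining sum lies in $[1,m]$. Hence fixed-point numbers with $\Oh(\log(mK\Lambda/\eta))$ bits suffice to evaluate~\eqref{eq:T} on the stored entries with additive error at most $\eta/n$. We clip each result to $[-\Lambda,0]$. These errors are never amplified and paths have fewer than $n$ arcs, so the computed value $\widehat T$ satisfies $|\widehat T-T_s(0)|\le\eta$.

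The costs and the numbers $\ln p(v,u)$ are obtained to this precision from the lengths and leading bits of the input numbers, in time $\Ot(mB)$. After that we perform $\Oh(m\,2^d(K+1)^d)$ operations, including exponentials and logarithms, each in polylogarithmic time. Since $K=\Ot(\eps^{-2})$, the bounds on time and on membership tests follow.

By Lemma~\ref{lem:compare} at $x=y=0$ and Lemma~\ref{lem:phi}(a),
\begin{equation}\label{eq:final}
e^{-2\eta}\val(A^-)\le e^{\widehat T}\le e^{2\eta}\bigl(\tau+\val(A^+)\bigr).
\end{equation}
Note that $2\eta\le1/4$ and $\tau\le\eta e^{-J}\le e^{-J}/8$. If $\widehat T<-J-1$, then $\val(A^-)<e^{-J}$. So $\val(A^-)=0$, and the answer $Z=0$ is correct. Otherwise $\tau+\val(A^+)\ge e^{-J-5/4}>\tau$. Then $\val(A^+)$ is positive, hence at least $e^{-J}$, and so $\tau\le\eta\val(A^+)$. Now~\eqref{eq:final} gives $e^{-2\eta}\val(A^-)\le Z\le e^{3\eta}\val(A^+)$.
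\end{proof}

\begin{corollary}\label{cor:eci}
Given a planning model, $W>0$ and $\eps,\delta\in(0,1]$, one can compute in deterministic time $\Ot(mB+m/\eps^2)$ numbers $Z$ and $Z'$ with
\begin{align*}
e^{-\delta}\Pr(C_\beta\le W)&\le Z\le e^{\delta}\Pr(C_\beta\le(1+\eps)W),\\
e^{-\delta}\Pr(C_\beta>(1+\eps)W)&\le Z'\le e^{\delta}\Pr(C_\beta>W).
\end{align*}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $d=1$, costs $c=w/(4W)$, tolerance $\eps/8$, and $A_v=[0,1]$ for $v\ne t$. For $Z$, take $A_t=[0,\frac14+\frac\eps8]$. Then $A_t^-=[0,\frac14]$ and $A_t^+=[0,\frac{1+\eps}4]$. For $Z'$, take $A_t=(\frac14+\frac\eps8,1]$. Then $A_t^-=(\frac{1+\eps}4,1]$ and $A_t^+=(\frac14,1]$.
\end{proof}

The running time is polynomial in $\log(1/\delta)$. A running time that was also polynomial in $\log(1/\eps)$ would let us compute $\Pr(C_\beta\le W)$ exactly in polynomial time, and this is \#P-hard~\cite[Theorem~2]{DFI}.

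\begin{remark}
The analysis also shows that the designer needs very little memory. Let her keep only the capped counter $\bar y$, replace $y$ by $\rd(y+c(vu))$ after each move, and choose arcs that attain the maximum in~\eqref{eq:T}. Let $P_v(x,y)$ be the probability that she then meets $A^+$ against the best adversary, and let $S_v=\tau+(1-\tau)P_v$. Since $\ln\Em\,S_u\ge\Em\ln S_u$, the proof of the upper bound in Lemma~\ref{lem:compare} gives $T_v(y)\le\ln S_v(x,y)+\Phi(x,y)$. Together with the lower bound, this yields $P_s(0,0)\ge(e^{-2\eta}-\eta)\val(A^-)\ge e^{-\delta}\val(A^-)$. For fixed $d$, $\eps$ and $\delta$, this randomized strategy uses $\Oh(\log\log(nB))$ bits of memory.
\end{remark}

\section{Computing rewards and counting paths}\label{sec:reward}

Suppose that a reward $r$ waits at $t$, and that we want the agent to finish with probability at least $\rho\in(0,1)$. Dementiev et al.\ describe two rules for abandonment.

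Under the first rule, the agent gives up at $v$ if $\zeta(v)>r$. For a given $r$, one pass over the graph computes the probability that he avoids all such vertices. This probability is monotone in $r$ and changes only at the values $\zeta(v)$. So binary search finds the least reward exactly, with $\Oh(m\log n)$ arithmetic operations.

Under the second rule, the cost $x$ already paid is deducted from the reward, and he gives up if $x+\zeta(v)>r$. The quantity $x+\zeta(v)$ never exceeds the total cost of his path, and equals it at the last vertex before $t$. Hence he finishes if and only if $C_\beta\le r$, and the least reward is
\[
r^*(\rho)=\min\{r\ge0:\Pr(C_\beta\le r)\ge\rho\}.
\]
We have $r^*(\rho)\le W$ if and only if $\Pr(C_\beta\le W)\ge\rho$. Binary search over $\rho$ therefore reduces ECI to computing $r^*$, which is thus \#P-hard under Turing reductions. The reward suggested in~\cite{DFI} comes from Chebyshev's inequality. The following one is close to the least reward on every instance.

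\begin{corollary}\label{cor:reward}
Given a planning model, $\rho\in(0,1)$ and $\eps,\delta\in(0,1]$, one can compute in deterministic time $\Ot(mB+m/\eps^2)$ a reward $r\le(1+\eps)r^*(\rho)$ such that
\[
\Pr(C_\beta\le r)\ge e^{-\delta}\rho\qquad\text{and}\qquad\Pr(C_\beta>r)\le e^{\delta}(1-\rho).
\]
\end{corollary}

\begin{proof}
Let $\frac14=W_0<W_1<\dots<W_N=2^B$ be the numbers in this range that have at most $\lceil\log_2(1/\eps)\rceil+1$ significant binary digits. Then $W_{j+1}\le(1+\eps)W_j$ and $N=\Oh(B/\eps)$.

To test an index $j$, run Corollary~\ref{cor:eci} with budget $W_j$. We accept if $Z\ge e^{-\delta}\rho$ and $Z'\le e^{\delta}(1-\rho)$. We reject if one of these inequalities fails by a factor of more than $e^\delta$. In between, either answer is allowed, so approximate comparisons suffice. Every $j$ with $W_j\ge r^*(\rho)$ is accepted, and in particular $N$ is accepted. If $j$ is accepted, then $r=(1+\eps)W_j$ satisfies the two required inequalities with $3\delta$ in place of $\delta$.

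With $\Oh(\log N)$ tests, binary search finds an accepted $j$ such that either $j=0$ or $j-1$ is rejected. If $j=0$, then $r<1$, and we may return $0$ because costs are integers. Otherwise $W_{j-1}<r^*(\rho)$, so $r\le(1+\eps)^2r^*(\rho)$. Running the procedure with $\eps/3$ and $\delta/3$ completes the proof.
\end{proof}

Because the error is relative, the algorithm also counts.

\begin{corollary}\label{cor:count}
Fix $d\ge1$. Let $G$ be a directed acyclic graph with nonnegative integer arc weights $w_1,\dots,w_d$, and let $\eps,\delta\in(0,1]$. For $W\in\mathbb Q_{>0}^d$, let $N(W)$ be the number of $s$-$t$ paths $P$ with $w_j(P)\le W_j$ for all $j$.
\begin{itemize}
\item[(a)] A number $Z$ with $e^{-\delta}N(W)\le Z\le e^{\delta}N((1+\eps)W)$ can be computed in deterministic time $\Ot(mB+m/\eps^{2d})$.
\item[(b)] For $d=1$, given a rank $i$ between $1$ and the number of $s$-$t$ paths, one can compute within the same time a length $r$ such that at least $e^{-\delta}i$ paths have length at most $r$, and $r$ is at most $1+\eps$ times the length of the $i$-th shortest path.
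\end{itemize}
\end{corollary}

\begin{proof}
Let $N_v$ be the number of $v$-$t$ paths. We may assume $N_s>0$, and we discard the vertices with $N_v=0$. The coins $p(v,u)=N_u/N_v$ give every $s$-$t$ path the probability $1/N_s\ge2^{-m}$. Algorithm~\ref{alg:main} does not need these probabilities exactly. It needs the bound $J$, for which we can take $m$, and the numbers $\ln p(v,u)$ to within its working precision. We obtain the latter from the recurrence $\ln N_v=\ln\sum_{vu}e^{\ln N_u}$, which does not amplify additive errors.

For (a), apply Theorem~\ref{thm:main} with $c_j=w_j/(4W_j)$, tolerance $\eps/8$, $A_t=[0,\frac14+\frac\eps8]^d$ and $A_v=[0,1]^d$ for $v\ne t$. Multiply the result by $N_s$. For (b), run the search of Corollary~\ref{cor:reward}, accepting a budget when the estimate from (a) is at least $e^{-\delta}i$. In both parts we rescale $\eps$ and $\delta$ by constants.
\end{proof}

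\section{Exact budgets}\label{sec:exact}

We now allow no slack, and exchange the roles of cost and probability. We put a grid on the probabilities and store the budgets with high precision. Probabilities can go up and down along a play, so we can only bound the variance of each rounding by the square of the grid step. This gives a total error that grows like $\sqrt n$ instead of $n$.

For a tie game with costs $w$, let $U_v(b)$ be the value of the event that the cost from $v$ to $t$ is at most $b$. Thus $U_t(b)$ is $1$ for $b\ge0$ and $0$ for $b<0$, and $U_v(b)=\op_v\bigl(U_u(b-w(vu))\bigr)_{vu}$.

\begin{theorem}\label{thm:exact}
Consider a tie game with nonnegative integer costs in which every path costs less than $2^B$. Let $\eps\in(0,1]$ and $\tau\in(0,\frac12]$. For some $K=\Oh\bigl(\sqrt{B(n+B)}\,\eps^{-1}\log(1/\tau)\bigr)$, one can deterministically compute a piecewise linear function $Z$ with $K+1$ breakpoints such that, for all integers $W$,
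\[
e^{-\eps}U_s(W)\le Z(W)\le e^{\eps}\bigl(U_s(W)+\tau\bigr).
\]
The algorithm uses $\Oh(mK\log(mK))$ arithmetic operations on rationals of polynomial length.
\end{theorem}

\begin{proof}
Let $F_v=\tau+(1-\tau)U_v$. These functions are nondecreasing and obey the same recurrence as $U_v$. Put $B'=B+3$ and $\theta=3B'/\eps$. Choose a rational $h\in[h_0/2,h_0]$, where $h_0=\eps/\bigl(3\sqrt{B'\max(n,B')}\bigr)$. Then
\begin{equation}\label{eq:params}
\theta\ge1,\qquad \theta h\le1,\qquad n\theta^2h^2\le B'.
\end{equation}
Fix levels $\tau=q_0<q_1<\dots<q_K=1$ with $q_{i+1}\le(1+h)q_i$ and $K=\Oh(h^{-1}\log(1/\tau))$. The \emph{polygon} with nodes $b_0<\dots<b_K$ is the continuous function that equals $q_i$ at $b_i$, is linear between consecutive nodes, and is constant before $b_0$ and after $b_K$. Let $\gamma=1/(8n(K+1))$.

\emph{The algorithm.} We compute a polygon $P_v$ for every vertex. The polygon $P_t$ has nodes $i\gamma$. For $v\ne t$, let
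\[
H(b)=\op_v\bigl(P_u(b-w(vu))\bigr)_{vu}.
\]
This function is continuous and nondecreasing, and it goes from $\tau$ to $1$. Let $b_0=\max\{b:H(b)=\tau\}$ and $b_i=\min\{b:H(b)=q_i\}$ for $i\ge1$. Let $\bar H$ be the polygon with these nodes. We take $P_v$ to be the polygon with the rounded nodes $(\lceil b_i/\gamma\rceil+i)\gamma$. Each node moves to the right by at most $1/(8n)$, so
\begin{equation}\label{eq:nodes}
\bar H\bigl(b-\tfrac1{8n}\bigr)\le P_v(b)\le\bar H(b).
\end{equation}
The output is $Z(W)=P_s(W+\frac12)$.

At a designer vertex, $b_i$ is the smallest of the shifted $i$-th nodes of the successors. At an adversary vertex it is the largest. At a coin vertex we sort all the shifted nodes and sweep through them, since $H$ is linear between consecutive ones. This gives the stated number of operations. The stored nodes are multiples of $\gamma$, so all numbers have polynomial length.

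\emph{The invariant.} Let $\ell\le n-1$ be the largest number of arcs on a $v$-$t$ path. By induction, the nodes of $P_v$ are nonnegative and exceed the largest cost of such a path by at most $(\ell+1)/(8n)$. So they lie in $[0,2^B]$. Put
\[
\kappa=e^{2\theta^2h^2},\qquad \Delta_\ell(\sigma)=\frac{\ell+1}{8n}+3\cdot2^B\kappa^\ell e^{-\theta\sigma}.
\]
We claim that for all real $b$ and all $\sigma\ge0$,
\begin{equation}\label{eq:inv}
e^{-\sigma}F_v\bigl(b-\Delta_\ell(\sigma)\bigr)\le P_v(b)\le e^{\sigma}F_v\bigl(b+\Delta_\ell(\sigma)\bigr).
\end{equation}
For $v=t$ this follows from $F_t(b-\frac1{8n})\le P_t(b)\le F_t(b)$. Let $v\ne t$.

Suppose first that $\sigma<h$. Then $\Delta_\ell(\sigma)\ge2^B$ by~\eqref{eq:params}. The upper bound holds because either $b\le0$ and $P_v(b)=\tau$, or $F_v(b+\Delta_\ell(\sigma))=1$. The lower bound holds because either $b\ge2^B$ and $P_v(b)=1$, or $F_v(b-\Delta_\ell(\sigma))=\tau$.

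Now let $\sigma\ge h$. The operator $\op_v$ is monotone and commutes with multiplication by positive constants, and $\Delta_\ell$ increases with $\ell$. So by the induction hypothesis, $H$ satisfies~\eqref{eq:inv} with $\Delta_{\ell-1}$ in place of $\Delta_\ell$, for every nonnegative value of the parameter. In view of~\eqref{eq:nodes}, it suffices to show that $\bar H$ satisfies~\eqref{eq:inv} with $\Delta_\ell(\sigma)-\frac1{8n}$ in place of $\Delta_\ell(\sigma)$. Outside $[b_0,b_K]$ this is clear, since $\bar H=H$ there.

Let $b\in[b_i,b_{i+1}]$ and $q=\bar H(b)$. Choose a random $j\in\{i,i+1\}$ such that $\Em\,b_j=b$. Then also $\Em\,q_j=q$. The variable $\xi_j=\ln(q_j/q)$ satisfies $|\xi_j|\le h$ and $\Em\,e^{\xi_j}=1$. From $1+z\le e^z\le1+z+z^2$ for $|z|\le1$ we get $-h^2\le\Em\,\xi_j\le0$, and then
\[
\Em\,e^{\pm\theta\xi_j}\le1+\theta h^2+\theta^2h^2\le\kappa .
\]
Consequently
\begin{equation}\label{eq:avg}
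\Em\,\Delta_{\ell-1}(\sigma\pm\xi_j)\le\Delta_\ell(\sigma)-\tfrac1{8n}.
\end{equation}
At the point $b_j$ we have $H(b_j)=qe^{\xi_j}$. Apply the upper bound for $H$ with the parameter $\sigma+\xi_j\ge0$, and the lower bound with $\sigma-\xi_j\ge0$. For both values of $j$ we obtain
\[
F_v\bigl(b_j+\Delta_{\ell-1}(\sigma+\xi_j)\bigr)\ge e^{-\sigma}q,\qquad
F_v\bigl(b_j-\Delta_{\ell-1}(\sigma-\xi_j)\bigr)\le e^{\sigma}q .
\]
The right-hand sides do not depend on $j$. Since $F_v$ is monotone, the sets $\{F_v\ge e^{-\sigma}q\}$ and $\{F_v\le e^{\sigma}q\}$ are intervals. So both inequalities remain true when the argument of $F_v$ is replaced by its expectation over $j$. With~\eqref{eq:avg} and the monotonicity of $F_v$, this is the required bound for $\bar H$. The claim follows.

\emph{The output.} Take $v=s$ and $\sigma=\eps$. By~\eqref{eq:params},
\[
\Delta_\ell(\eps)\le\tfrac18+3\cdot2^Be^{2B'-3B'}<\tfrac12 .
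\]
Costs are integers, so $F_s(W+\frac12\pm\Delta_\ell(\eps))=F_s(W)$. Thus~\eqref{eq:inv} gives $e^{-\eps}F_s(W)\le Z(W)\le e^{\eps}F_s(W)$. Finally, $U_s\le F_s\le U_s+\tau$.
\end{proof}

Rounding the probabilities to powers of $1+\eps/n$, as in~\cite{GKMSVV,Halman,MSW}, needs $\Theta(n\eps^{-1}\log(1/\tau))$ levels. Theorem~\ref{thm:exact} needs fewer when $B=o(n)$. For longer costs it gives no gain.

\section{Parameterized complexity of lowering the expected cost}\label{sec:w1}

We turn to the second question of~\cite{DFI}. Here the agent chooses uniformly among the arcs of minimum perceived cost, both before and after the deletions. We refer to~\cite{Cygan} for parameterized complexity. We use the facts that \textsc{Clique} is W[1]-hard when parameterized by the solution size $k$, and that it has no $f(k)n^{o(k)}$-time algorithm under the Exponential Time Hypothesis (ETH).

\defproblem{Lowering the Expected Cost}{A planning model with uniform tie-breaking, and a parameter $k$.}{Decide whether one can delete at most $k$ arcs so that $t$ remains reachable from $s$ and $\Em(X_\beta)$ strictly decreases.}

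\begin{theorem}\label{thm:w1}
\textsc{Lowering the Expected Cost} is W[1]-hard, and under ETH it has no $f(k)n^{o(k)}$-time algorithm. This holds even for $\beta=\frac12$ and costs in $\{0,3,4,5\}$. The same is true for deleting vertices other than $s$ and $t$.
\end{theorem}

\begin{proof}
Let $(Q,k)$ be an instance of \textsc{Clique} with $3\le k\le|V(Q)|$. Besides $s$ and $t$, the task graph has the following parts. Arcs whose cost is not stated have cost $0$.
\begin{itemize}
\item For each $a\in V(Q)$, there is a vertex $a$ with an arc $at$ of cost $4$. There are also vertices $a_0,\dots,a_k$, each with an arc to $a$.
\item There are vertices $z_0,\dots,z_k$, each with an arc to $t$ of cost $5$.
\item For each $a\in V(Q)$, there are $k(k-1)-1$ \emph{vertex testers}, each with arcs to all $a_i$ and all $z_i$.
\item For each $ab\in E(Q)$, there are $2k$ \emph{edge testers}, each with arcs to all $a_i$ and all $b_i$.
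\item Every tester $x$ has an arc $sx$, and an arc $xt$ of cost $3$.
\end{itemize}
All testers are at distance $3$ from $t$, so the agent picks one of them uniformly. There he perceives a route through some $a_i$ at cost $2$, a route through some $z_i$ at cost $2.5$, and the direct arc at cost $3$. So he always pays $4$, and $\Em(X_\beta)=4/3$.

Delete at most $k$ arcs. Let $S$ be the set of $a\in V(Q)$ whose arc $at$ is deleted. Let $j=|S|$, and let $e(S)$ be the number of edges of $Q$ inside $S$. Call a tester $x$ \emph{active} if both $sx$ and $xt$ survive. At most $k-j$ testers are inactive, and there are more than $k$ testers, so $\dist(s,t)$ is still $3$. An inactive tester is unreachable or at distance at least $4$ from $t$. Hence the agent picks an active tester uniformly.

The $k+1$ routes from a tester to an associated vertex $a$ are arc-disjoint, so one of them survives. The same holds for the $k+1$ routes from a vertex tester through the $z_i$ to $t$. Therefore, from an active vertex tester of $a$, the agent pays $5$ if $a\in S$, and $4$ otherwise. From an active edge tester of $ab$, he pays $3$ if $a,b\in S$, and $4$ otherwise.

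Let $\Sigma$ be the sum, over the active testers, of the payment minus $4$. The expectation decreases if and only if $\Sigma<0$. We have
\[
\Sigma\ge\bigl(k(k-1)-1\bigr)j-2k\,e(S)-(k-j),
\]
with equality when $j=k$. If $j=0$, every payment is $4$ and $\Sigma=0$. If $1\le j\le k-1$, then $2e(S)\le j(k-2)$, and so $\Sigma\ge j(k-1)-(k-j)=k(j-1)\ge0$. If $j=k$, then $\Sigma=k\bigl(k(k-1)-1-2e(S)\bigr)$, which is negative exactly when $S$ is a clique. Thus the expectation can be lowered if and only if $Q$ has a clique of size $k$. The reduction takes polynomial time and preserves $k$.

For vertex deletions, let $S$ be the set of deleted vertices of $V(Q)$, and call a tester active if it is not deleted. The $k+1$ routes above are internally vertex-disjoint, so the same argument applies.
\end{proof}

\section{Conclusion}

In an acyclic task graph with nonnegative costs, a little slack in the budget makes it possible to estimate even exponentially small probabilities in near-linear time. We close with two questions.

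The first concerns the dependence on the slack. Theorem~\ref{thm:main} uses about $\eps^{-2}$ grid points per budget, so it improves on plain rounding only when $\eps$ exceeds $1/n$ by more than a polylogarithmic factor. Can \textsc{ECI with Slack} be solved in time $\Ot(mB+m/\eps)$?

The second concerns exact budgets in the presence of a designer or an adversary. Can the value of such a game be approximated within a constant additive error in time $m\cdot(B\log n)^{\Oh(1)}$, or is a polynomial factor such as the $\sqrt n$ in Theorem~\ref{thm:exact} unavoidable?

\end{document}
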